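# Sharp Limits of Linear Function Approximation for Partially Observed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many basis functions of the history are needed for reinforcement learning in partially observed Markov decision processes with observations in $[0,1]^n$, a Lipschitz channel, and a filter that forgets its prior at rate $\rho$. We first show that the value of any fixed policy can be approximated within $\epsilon$ by $\mathrm{poly}(1/\epsilon)$ basis functions that do not depend on the model.

For the optimal Q-values there is no such basis. The smallest possible size is
$$\exp\Big((1+o(1))\,\frac{n\log^2(1/\epsilon)}{2\log(1/\rho)}\Big),$$
even with two hidden states and two actions. A quantizer that treats older observations more coarsely attains this size, while the usual window quantizer needs its square. Finally, the same expression bounds from below the number of samples that Q-learning needs under uniform exploration, with any basis. A nonlinear estimator needs only polynomially many samples.

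## 1 Introduction

In a partially observed Markov decision process (POMDP) with a stable filter, a window of recent observations and actions can serve as an approximate state. For continuous observations, the dimension of this state grows as the target error decreases. Linear function approximation is the natural remedy.

Kara [1] analyzed this approach. For policy evaluation, [1, Theorem 3] allows any basis and assumes that the basis approximates the value function well. For Q-learning, [1, Theorem 4] needs no such assumption but allows only quantizers. Its error bound is the sum of a filter stability term and a multiple of the cell diameter. If the stability term is of order $\rho^N$ for window length $N$, the bound reaches $\epsilon$ with $e^{(2+o(1))\Lambda}$ cells, where
$$\Lambda=\Lambda(\epsilon):=\frac{n\log^2(1/\epsilon)}{2\log(1/\rho)} .$$
This number is superpolynomial in $1/\epsilon$. We ask how far it can be reduced:

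- Is there a small basis for policy evaluation that works without knowledge of the model?
- Would Q-learning need fewer parameters, or fewer samples, if it could use general bases?
- Which quantizer is best?

### 1.1 Related Work

Near optimality of finite-memory Q-learning under filter stability was proved in [3]. It was extended to quantized continuous observations in [2], on which [1] builds, and observation quantization for diffusions is studied in [5]. These works give upper bounds. For finite models, see [6, 7]. With a fixed finite observation set, a window of length $O(\log(1/\epsilon))$ takes polynomially many values, so our question does not arise. In [8], the model is assumed to be exactly linear in known features.

Existing lower bounds concern other resources. These include queries to a fully observed model [9], samples under a given inexact basis [10], and the memory of a controller for a known finite POMDP [11].

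The scale $\log^2(1/\epsilon)$ and the idea of coarsening older inputs come from entropy estimates for Lipschitz fading-memory maps; see [13], which follows [12]. The lower bounds there use the class of all such maps. They do not transfer to POMDP value functions, which form a much smaller class, as Theorem 1 shows.

Our lower bounds use three known tools. The first is the orthogonality argument of Barron [14]. The second is its use against kernel methods, as in [15]. The third is Forster's theorem [16]. The new ingredient is a stable POMDP whose optimal Q-values contain an exactly computable parity of the past observations. Our polynomial upper bound combines sparse grids [17] with complex perturbation of the filter, an idea used in [18]. The use of holomorphy to bound linear approximation errors follows [19].

### 1.2 Problem Formulation

Fix $n\ge1$, a finite action set $\mathbb U$, and constants $\beta,\rho\in(0,1)$, $L>0$ and $B\ge2$. Let $\mathbb Y=[0,1]^n$, with the maximum norm. A *model* consists of a Borel state space $\mathbb X$, a kernel $\mathcal T$, a density $g$ and a cost $c$, with
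$$X_{t+1}\sim\mathcal T(\cdot|X_t,U_t),\qquad Y_t\sim g(X_t,y)\,dy,\qquad C_t=c(X_t,U_t).$$
The discount factor is $\beta$. As in [1], the learner sees the costs, but policies use only observations and actions.

Define the unnormalized filter update
$$G_{(u,y)}\mu(dx')=g(x',y)\int\mathcal T(dx'|x,u)\,\mu(dx).$$
For a *word* $w=(u_0,y_1,\dots,u_{k-1},y_k)$ of length $k$, let $G_w$ be the composition of the $k$ updates. Put $F_w\mu=G_w\mu/G_w\mu(\mathbb X)$ and $\ell_w(x)=G_w\delta_x(\mathbb X)$. Measures carry the total variation norm, in which probability measures have norm one.

**Assumption 1.**

i. $|c|\le1$.

ii. $|\log g(x,y)-\log g(x,y')|\le L\|y-y'\|$ for all $x,y,y'$.

iii. $\|F_w\mu-F_w\mu'\|\le B\rho^k$ for all words of length $k$ and all probability measures $\mu,\mu'$.

By (ii), $e^{-L}\le g\le e^L$ and $g$ is $Le^L$-Lipschitz in $y$. Condition (iii) holds for mixing kernels, with suitable $B$ and $\rho$ [20]. It is stronger than the stability in expectation used in [1], so our lower bounds also apply in that setting. Assumption 1 is in force throughout. For learning, we also use the minorization condition of [1].

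**Assumption 2.** There are $\lambda>0$ and a probability measure $\nu_0$ such that $\mathcal T(\cdot|x,u)\ge\lambda\nu_0$ for all $x,u$.

Let $\mathbb H$ be the set of histories $h=(\dots,u_{-2},y_{-1},u_{-1},y_0)$. By (iii), the filter run on the last $k$ pairs of $h$ converges as $k\to\infty$ to a limit $\mu_h$ that does not depend on the prior. In a stationary regime, $\mu_{H_t}$ is the conditional law of $X_t$ given the history $H_t$.

The history is a controlled Markov process. Its mean cost is $\hat c(h,u)=\int c(x,u)\mu_h(dx)$, and the next observation has density $y\mapsto G_{(u,y)}\mu_h(\mathbb X)$. We write $J(h,\gamma)$ for the value of a policy $\gamma(u|h)$, and $J^*(h)$ and $Q^*(h,u)$ for the optimal values. A policy is *exploring* if it has finite memory and $\inf_{h,u}\gamma(u|h)>0$.

Let $m$ be the measure on $\mathbb H$, or on $\mathbb H\times\mathbb U$, under which all coordinates are independent and uniform. We write $\|\cdot\|_2$ for the norm of $L_2(m)$.

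A *basis* of size $d$ is a vector $\Phi$ of $d$ bounded measurable functions on $\mathbb H$ or $\mathbb H\times\mathbb U$. A *quantizer* is a finite measurable partition of $\mathbb H$. Both may depend on $\epsilon$, on the fixed constants and on the policy being evaluated, but not on the unknown model. The algorithms of [1] are
$$\theta_{t+1}=\theta_t-\alpha_t\Phi(H_t)\big[\theta_t^\intercal\Phi(H_t)-C_t-\beta\theta_t^\intercal\Phi(H_{t+1})\big],\tag{1}$$
$$\theta_{t+1}=\theta_t-\alpha_t\Phi(H_t,U_t)\big[\theta_t^\intercal\Phi(H_t,U_t)-C_t-\beta\min_u\theta_t^\intercal\Phi(H_{t+1},u)\big].\tag{2}$$

Our results are the following.

- **Policy evaluation (Section 2).** Every policy has a basis of polynomial size with uniform error $\epsilon$. For exploring policies, (1) converges with this basis to an $O(\epsilon)$ approximation of the true value.
- **Lower bounds (Section 3).** Any basis for $Q^*$ needs $e^{(1-o(1))\Lambda}$ functions, and (2) needs as many samples. The quantizers of [1, 2] need $e^{(2-o(1))\Lambda}$ cells.
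- **Upper bounds for control (Section 4).** Q-learning with a graded quantizer reaches error $\epsilon$ with $e^{(1+o(1))\Lambda}$ cells. A nonlinear estimator learns $Q^*$ from polynomially many samples.

For four actions, the sizes needed for uniform error $\epsilon$ are therefore:

| | quantizers | arbitrary bases |
|---|---|---|
| value of a fixed policy | at least $e^{(1-o(1))\Lambda}$ | $\mathrm{poly}(1/\epsilon)$ |
| optimal Q-values | $e^{(1+o(1))\Lambda}$ | $e^{(1+o(1))\Lambda}$ |

Thus general bases give a superpolynomial gain for policy evaluation. For Q-learning, the restriction to quantizers in [1] loses nothing in the leading exponent.

**Remark 1.** The letter $K$ stands for constants that depend only on $n,|\mathbb U|,\beta,\rho,L,B$. The same applies to $O(\cdot)$ and $o(1)$. Limits are taken as $\epsilon\to0$.

## 2 Policy Evaluation with Polynomially Many Basis Functions

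### 2.1 A Sparse Grid Approximation Result for Stable Filters

The filter is a ratio of two expressions that are multilinear in the likelihoods. We first show that the denominator does not vanish under complex perturbations of a fixed size, however long the window is.

**Lemma 1.** There are $k_0\in\mathbb N$ and $\delta\in(0,1]$, depending only on $L,B,\rho$, with the following property. Let the length of $w$ be a multiple of $k_0$. Form $\tilde G_w$ by replacing each $g(\cdot,y_i)$ with a complex function at uniform distance at most $\delta$ from it. Then, for every probability measure $\mu$,
$$\tilde G_w\mu(\mathbb X)\ne0\qquad\text{and}\qquad\|\tilde G_w\mu\|\le2\,|\tilde G_w\mu(\mathbb X)|.$$

*Proof.* See Appendix A. ∎

Let $g_l(x,y)$ be the average of $g(x,\cdot)$ over the dyadic cube of side $2^{-l_0-l}$ that contains $y$. Then $|g_l-g|\le Le^L2^{-l_0-l}$. Hence
$$g^\zeta:=g_0+\sum_{l\ge1}\zeta^l(g_l-g_{l-1})$$
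is holomorphic in $|\zeta|<2$ and equals $g$ at $\zeta=1$. We fix the constant $l_0$ so large that $|g^\zeta-g|\le\delta$ for $|\zeta|\le3/2$.

Consider functions of a word of length $k$ and one further action. Such a function has *level* $(l_1,\dots,l_k)$ if it depends on each $y_i$ only through its dyadic cube of side $2^{-l_0-l_i}$. Let $\mathcal V_{k,R}$ be the span of the functions with $l_i\ge0$ and $\sum_il_i\le R$. There are at most $2^{k+R}$ such levels. The level of a product is the coordinatewise maximum of the levels. Therefore
$$\dim\mathcal V_{k,R}\le|\mathbb U|^{k+1}2^{k+R}2^{n(l_0k+R)}\le K^{k+R},\qquad \mathcal V_{k,r}\cdot\mathcal V_{k,s}\subset\mathcal V_{k,r+s}.\tag{3}$$

Fix a probability measure $\mu$. For words $w,w'$ of lengths $N,t$, define
$$\Psi_t(w,w',u)=\frac PZ,\qquad P=\int c(x,u)\,G_{w'}G_w\mu(dx),\qquad Z=G_w\mu(\mathbb X).$$

**Proposition 1.** If $k_0$ divides $N$, then $\Psi_t$ is within uniform distance $4(e^L+1)^t(2/3)^R$ of $\mathcal V_{N+t,R}$.

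*Proof.* Let $k=N+t$ and replace $g$ by $g^\zeta$. By multilinearity, the Taylor coefficients $P_r$ and $Z_r$ of $P(\zeta)$ and $Z(\zeta)$ belong to $\mathcal V_{k,r}$. Moreover $Z_0>0$ and $1/Z_0\in\mathcal V_{k,0}$. The coefficients $a_r$ of the ratio satisfy
$$a_r=\Big(P_r-\sum_{s<r}a_sZ_{r-s}\Big)\Big/Z_0 ,$$
so $a_r\in\mathcal V_{k,r}$ by (3) and induction.

By Lemma 1, the ratio is holomorphic in a neighborhood of $|\zeta|\le3/2$ and is bounded on this disc by $2(e^L+1)^t$. Cauchy's estimate gives $|a_r|\le2(e^L+1)^t(2/3)^r$. Since $\Psi_t=\sum_ra_r$, summing over $r>R$ proves the claim. ∎

### 2.2 Error Analysis for Policy Evaluation

**Theorem 1.** There is $p<\infty$, depending only on the fixed constants, with the following property. For every policy $\gamma$ and every $\epsilon\in(0,1/2)$, there is a basis of size at most $\epsilon^{-p}$ such that
$$\inf_\theta\|J(\cdot,\gamma)-\theta^\intercal\Phi\|_\infty\le\epsilon\qquad\text{in every model.}$$
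If $\gamma$ has finite memory, so does $\Phi$.

*Proof.* Let $\bar E^\gamma$ denote expectation when actions follow $\gamma$ and future observations are independent and uniform. Let $w$ be the last $N$ pairs of $h$, and let $W'$ be the next $t$ pairs. Set
$$\mathcal L_t\psi(h)=\bar E^\gamma[\psi(w,W',U_t)\mid H_0=h].$$
The operator $\mathcal L_t$ is linear, does not increase the uniform norm, and does not depend on the model.

The quantity $\mathcal L_t\Psi_t(h)$ is the expected cost at time $t$ when $X_0$ has law $F_w\mu$ instead of $\mu_h$. These two laws are within $B\rho^N$ of each other. Hence
$$\Big\|J(\cdot,\gamma)-\sum_{t<T}\beta^t\mathcal L_t\Psi_t\Big\|_\infty\le\frac{\beta^T+B\rho^N}{1-\beta}.\tag{4}$$
Choose $N,T\le K\log(1/\epsilon)$, with $k_0$ dividing $N$, so that the right side is at most $\epsilon/2$. Then choose $R\le K\log(1/\epsilon)$ so that the error in Proposition 1 is at most $(1-\beta)\epsilon/2$ for all $t<T$.

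Let $\Phi$ span $\sum_{t<T}\mathcal L_t\mathcal V_{N+t,R}$. Its error is at most $\epsilon$, and by (3) its size is at most $TK^{N+T+R}\le\epsilon^{-p}$. It depends on $h$ only through $w$ and the memory of $\gamma$. ∎

**Corollary 1.** Let Assumption 2 hold and let $\gamma$ be exploring. Let $\alpha_t$ be nonincreasing with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Reduce the basis of Theorem 1 to a maximal subset that is linearly independent in $L_2(m)$. Then (1) converges almost surely to some $\theta^*$. In $L_2$ of the stationary law, $\theta^{*\intercal}\Phi$ is within $\epsilon/(1-\beta)$ of $J(\cdot,\gamma)$.

*Proof.* By [1, Lemma 6], the window, the hidden state and the action form an exponentially ergodic Markov chain. The stationary law of the window is equivalent to the corresponding marginal of $m$, so the basis is also linearly independent under that law. By [1, Theorem 1], the iterates converge to the solution of the stationary equation
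$$E\big[\Phi(H_0)\big(C_0+\beta\theta^\intercal\Phi(H_1)-\theta^\intercal\Phi(H_0)\big)\big]=0.$$

We now follow [21]. Let $T^\gamma$ be the Bellman operator of the Markov process $H_t$, and let $\Pi$ be the projection onto the span of $\Phi$, both in $L_2$ of the stationary law. The equation says that $V=\theta^{*\intercal}\Phi$ is a fixed point of $\Pi T^\gamma$. The operator $T^\gamma$ is a $\beta$-contraction with fixed point $J$. Thus $\|J-V\|\le\|J-\Pi J\|+\beta\|J-V\|$, which gives the bound. ∎

## 3 On the Number of Basis Functions for Optimal Q-Values

### 3.1 A Delay Line POMDP

Let $I$ be a finite set of labels. For $i\in I$, let $f_i:\mathbb Y\to[-\frac12,\frac12]$ be $L/2$-Lipschitz with integral zero. The hidden state is a token $x=(i,k,\sigma)$ with label $i$, age $k\ge0$ and sign $\sigma=\pm1$.

With probability $\rho$, the age increases by one. Otherwise the token is replaced by a new token of age zero. The new token has a uniform sign and an independent label drawn from a law $\nu_u$, which may depend on the action. The channel is
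$$g(x,y)=1+\sigma f_i(y)\mathbf 1_{\{k=0\}}.$$

**Lemma 2.** This model satisfies Assumption 1(ii) and (iii). Each observation is uniform and independent of all earlier observations and actions. Moreover,
$$\mu_h(i,k,+1)-\mu_h(i,k,-1)=(1-\rho)\rho^k\,\nu_{u_{-k-1}}(i)\,f_i(y_{-k}).\tag{5}$$

*Proof.* Since $g\ge1/2$, condition (ii) holds. Let $\mu^+$ be the image of $\mu$ under aging. Then
$$G_{(u,y)}\mu=\rho\mu^++(1-\rho)\nu_{u,y},\qquad \nu_{u,y}(i,0,\sigma)=\tfrac12\nu_u(i)\big(1+\sigma f_i(y)\big).$$
This measure has mass one, so the next observation is uniform and $F_w=G_w$ on probability measures. Each update contracts distances by the factor $\rho$, which gives (iii). Iterating the update gives (5). ∎

We now choose the functions $f_i$. Let $N$ be a multiple of 4. For $1\le j\le N$, let $M_j$ be the power of two in $[2\rho^{j-N},4\rho^{j-N})$. *Grid $j$* divides $\mathbb Y$ into $M_j^n$ equal cubes.

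Let $\Omega_j$ be the set of the $M_j^n-1$ nonconstant Walsh functions on grid $j$. They take the values $\pm1$, are constant on cubes, have integral zero and are orthonormal. For $\omega\in\Omega:=\prod_j\Omega_j$, put
$$\chi_\omega(h)=\prod_{j=1}^N\omega_j(y_{1-j}).$$
These functions are orthonormal in $L_2(m)$, and
$$|\Omega_j|\ge\rho^{n(j-N)},\qquad|\Omega|\ge\rho^{-nN(N-1)/2}.\tag{6}$$

Next we smooth the Walsh functions. Let $\psi_j(y)$ be the minimum of $1$ and $200nNM_j$ times the distance from $y$ to the boundary of its cube in grid $j$. Then $\xi_j=\omega_j\psi_j$ has integral zero and is $200nNM_j$-Lipschitz. Define
$$S(h)=\sum_{j=1}^N\xi_j(y_{1-j}),\qquad\mathcal E=\{h:\psi_j(y_{1-j})=1\text{ for all }j\}.$$
A union bound gives $m(\mathcal E)\ge0.99$. On $\mathcal E$ we have $S=N-2r$, where $r$ is the number of negative terms. Since 4 divides $N$,
$$\cos(\pi S/2)=\chi_\omega\ \text{ on }\mathcal E,\qquad\|\cos(\pi S/2)-\chi_\omega\|_2\le0.2.\tag{7}$$

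We also need two random thresholds. On $[-2N,2N]$, consider the even probability densities
$$p_\pm(z)=\frac1{4N}\Big(1\pm\frac12\cos\frac{\pi z}2\Big).$$
Let $z_\pm(y)$ be the quantile function of $p_\pm$, evaluated at the first coordinate of $y$. It has integral zero and is $8N$-Lipschitz. For uniform $y$, its law has density $p_\pm$.

Set
$$\eta=\frac{\min(L,1)\,\rho^N}{1600\,nN},\qquad A=\frac{(1-\rho)\eta}{2(N+1)},\qquad\kappa=\frac{2\beta A}{\pi^2N}.$$
*Model $\omega$* is the following delay line.

- The labels are $1,\dots,N,+,-$, with $f_j=\eta\rho^{-j}\xi_j$ and $f_\pm=\eta z_\pm$. By the choice of $\eta$, these functions are $L/2$-Lipschitz and bounded by $1/2$.
- The actions are $u=(v,b)\in\{\pm1\}^2$. The law $\nu_u$ is uniform on the $N+1$ labels consisting of $1,\dots,N$ and the sign of $b$.
- A token is *due* if it has label $j$ and age $j$, or label $\pm$ and age zero. The cost is
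$$c(x,u)=\tfrac12v\sigma\mathbf 1_{\{x\text{ is due}\}}+\tfrac\kappa2b.$$

Ages above $N$ can be merged, which leaves $2(N+2)^2$ hidden states. Assumption 1 holds, and Assumption 2 holds with $\lambda=(1-\rho)/2$.

The component $v$ bets on the sign of the token. The component $b$ selects the threshold law for the next bet. The next lemma shows that the better choice of $b$ is a parity.

**Lemma 3.** Let $h^-$ denote $h$ without its last pair. In model $\omega$, there is a function $\bar Q$ such that
$$Q^*(h,(v,b))=\bar Q(h)+Av\big(z_{b_{-1}}(y_0)+S(h^-)\big)+\frac\kappa2\,b\cos\frac{\pi S(h)}2.\tag{8}$$

*Proof.* By (5),
$$\hat c(H_t,U_t)=Av_t\big(z_{b_{t-1}}(Y_t)+S(H_{t-1})\big)+\tfrac\kappa2b_t.$$
The actions do not affect the law of the observations, and $S$ depends only on the observations. The variable $v_t$ appears only in stage $t$. Its best value makes the first term equal to $-A|z_{b_{t-1}}(Y_t)+S(H_{t-1})|$.

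After this choice, $b_t$ enters the expected cost only through
$$\tfrac\kappa2b_t-\beta A\,\Gamma_{b_t}(S(H_t)),\qquad\Gamma_\pm(s)=\int|s+z|\,p_\pm(z)\,dz.$$
On $[-2N,2N]$, the second derivative of $\Gamma_+-\Gamma_-$ is $\frac1{2N}\cos(\pi s/2)$. The difference vanishes at $\pm2N$ because both densities have mean zero. Hence
$$\Gamma_+(s)-\Gamma_-(s)=\frac2{\pi^2N}\Big(1-\cos\frac{\pi s}2\Big).$$
Choosing $b=+1$ instead of $b=-1$ therefore changes $Q^*$ by $\kappa-\kappa(1-\cos(\pi S/2))=\kappa\cos(\pi S/2)$. ∎

### 3.2 Lower Bounds for General Bases and for Quantizers

**Theorem 2.** Let $|\mathbb U|=4$. In each statement below, the hypothesis is required to hold in every model satisfying Assumptions 1 and 2.

i. If a basis of size $d$ satisfies $\inf_\theta\|Q^*-\theta^\intercal\Phi\|_2\le\epsilon$, then $\log d\ge(1-o(1))\Lambda$.

ii. If a quantizer $q$ with $d$ cells admits a policy $\gamma(u|q(h))$ with $\int(J(\cdot,\gamma)-J^*)\,dm\le\epsilon$, then $\log d\ge(1-o(1))\Lambda$.

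iii. If the quantizer in (ii) records past actions and applies one partition of $\mathbb Y$ to every observation in a window, as in [1, 2], then $\log d\ge(2-o(1))\Lambda$.

iv. Fix any policy $\gamma$. If a quantizer $q$ with $d$ cells satisfies $\inf_f\|J(\cdot,\gamma)-f\circ q\|_2\le\epsilon$, then $\log d\ge(1-o(1))\Lambda$.

v. Suppose that a basis of size $d$ admits a parameter whose greedy policy $\gamma$, with ties broken in a fixed order, satisfies $J(\cdot,\gamma)-J^*\le\epsilon$ $m$-almost everywhere. Then $\log d\ge(\frac12-o(1))\Lambda$.

The models in the proof have $O(\log^2(1/\epsilon))$ hidden states. Under uniform exploration, their stationary history law is $m$.

*Proof.* Let $N$ be the largest multiple of 4 with $\kappa\ge10\epsilon$. Since $\kappa$ is of order $\rho^N/N^3$,
$$N=\frac{\log(1/\epsilon)}{\log(1/\rho)}+O(\log\log(1/\epsilon)).$$
By (6), $\log|\Omega|\ge(1-o(1))\Lambda$.

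Let $V\subset L_2(m)$ be a space of functions on $\mathbb H$, with orthogonal projection $\Pi_V$. Applying Bessel's inequality to each member of an orthonormal basis of $V$ gives
$$\sum_{\omega\in\Omega}\|\Pi_V\chi_\omega\|_2^2\le\dim V.\tag{9}$$
If $\dim V\le|\Omega|/4$, some $\omega$ thus has $\|\Pi_V\chi_\omega\|_2\le1/2$. For any such $\omega$, (7) gives
$$\operatorname{dist}\big(\cos(\pi S/2),V\big)\ge\tfrac{\sqrt3}2-0.2>\tfrac12.\tag{10}$$

(i) Suppose that $d\le|\Omega|/4$. Let $u_\pm=(-1,\pm1)$, and let $V$ be spanned by the components of $\Phi(\cdot,u_+)-\Phi(\cdot,u_-)$. Choose $\omega$ as above and put $e=Q^*-\theta^\intercal\Phi$. By (8) and (10),
$$\kappa/2\le\|e(\cdot,u_+)-e(\cdot,u_-)\|_2\le\sqrt8\,\|e\|_2 .$$
So $\|e\|_2\ge\kappa/6>\epsilon$ for every $\theta$, a contradiction.

(ii) Let $\bar b(h)\in[-1,1]$ be the mean of $b$ under $\gamma(\cdot|h)$. Since $J(h,\gamma)\ge\sum_u\gamma(u|h)Q^*(h,u)$, (7) and (8) give $J-J^*\ge\frac\kappa2(1+\bar b\chi_\omega)$ on $\mathcal E$. Therefore
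$$\int(J-J^*)\,dm\ge\frac\kappa2\Big(0.98-\Big|\int\bar b\chi_\omega\,dm\Big|\Big).\tag{11}$$
Let $V$ be spanned by the indicators of the cells. If $d\le|\Omega|/4$, choose $\omega$ as above. Every policy based on $q$ has $\bar b\in V$, so the last integral is at most $1/2$ in absolute value. The loss is then at least $0.24\kappa>\epsilon$.

(iii) Let the window contain $k$ observations, and let the partition have $M$ cells. If $k<N$, integration over $y_{1-N}$ shows that $\int\bar b\chi_\omega\,dm=0$.

If $M\le|\Omega_1|/4$, the analogue of (9) on $\mathbb Y$ gives an $\omega_1$ whose conditional mean given the partition has norm at most $1/2$. Integrating over $y_0$ first then gives $|\int\bar b\chi_\omega\,dm|\le1/2$.

In both cases (11) exceeds $\epsilon$. Hence
$$d\ge M^k\ge(|\Omega_1|/4)^N\ge4^{-N}\rho^{-nN(N-1)}.$$

(iv) Keep the dynamics of model $\omega$ and change the cost. Let $\varphi(x)=\sigma/2$ if $x$ has label $j\in\{1,\dots,N\}$ and age $j-1$, and let $\varphi(x)=0$ otherwise. Put
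$$c(x,u)=\varphi(x)-\beta\int\varphi(x')\,\mathcal T(dx'|x,u).$$
The discounted sum telescopes, so (5) gives $J(h,\gamma)=\int\varphi\,d\mu_h=AS(h)/\rho$.

If $d\le|\Omega|/4$, take $V$ and $\omega$ as in (ii). For $f\in V$, the function $\cos(\pi\rho f/(2A))$ also belongs to $V$. By (10), $\frac{\pi\rho}{2A}\|J-f\|_2\ge\frac12$. Thus $\|J-f\|_2\ge A/\pi\ge\kappa>\epsilon$.

(v) We use Forster's theorem [16]: if the entries of a real matrix have the signs of an $a\times a'$ matrix $\Sigma$ with entries $\pm1$, then its rank is at least $\sqrt{aa'}/\|\Sigma\|_{\mathrm{op}}$. When the rows of $\Sigma$ are orthogonal, this bound is $\sqrt a$.

Fix $\omega_1$. Also fix a cube of grid 1 on which the first coordinate is at least $15/16$; it exists for small $\epsilon$. Let $\theta_\omega$ be the parameter for model $\omega$. For each choice of one cube from each of the grids $2,\dots,N$, select a history in $\mathcal E$ with $y_0$ in the fixed cube and $y_{1-j}$ in the chosen cube of grid $j$. These conditions define a set of positive measure, so we can avoid the finitely many exceptional null sets.

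At the selected histories, $z_\pm(y_0)\ge3N/2$ and $|S(h^-)|\le N$. By (8), every action other than $(-1,-\chi_\omega(h))$ loses at least $\kappa$. The greedy policy must therefore choose this action.

It follows that $\theta_\omega^\intercal(\Phi(h,u_+)-\Phi(h,u_-))$ is nonnegative when $\chi_\omega(h)=1$ and nonpositive when $\chi_\omega(h)=-1$. Because ties are broken in a fixed order, one of these two inequalities is always strict. Adding a small constant of the appropriate sign gives a matrix of rank at most $d+1$ with signs $\chi_\omega(h)$. The $|\Omega|/|\Omega_1|$ rows of this sign matrix are orthogonal. Hence $d+1\ge\sqrt{|\Omega|/|\Omega_1|}$, and $\log|\Omega_1|=O(N)$. ∎

The same bound applies to the number of samples, however large the basis is.

**Corollary 2.** Let $|\mathbb U|=4$. There is $t_\epsilon=e^{(1-o(1))\Lambda}$ with the following property. Run (2) on a stationary trajectory with independent uniform actions, using any basis, any fixed $\theta_0$ and any learning rates. For every $t\le t_\epsilon$, there is a model satisfying Assumptions 1 and 2 in which
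$$P\big(\|Q^*-\theta_t^\intercal\Phi\|_2>\epsilon\big)\ge0.9 .$$

*Proof.* The vector $\theta_t$ lies in the span of $\theta_0$ and the vectors $\Phi(H_s,U_s)$, $s<t$. So $\theta_t^\intercal(\Phi(\cdot,u_+)-\Phi(\cdot,u_-))$ lies in a space $V$ of dimension at most $t+1$, determined by the observations and actions.

By Lemma 2, the law of $V$ is the same in all models $\omega$. Let $t+1\le|\Omega|/40$. Taking expectations in (9) gives an $\omega$ with $E\|\Pi_V\chi_\omega\|_2^2\le1/40$. By Markov's inequality, $\|\Pi_V\chi_\omega\|_2\le1/2$ with probability at least $0.9$. On this event, the proof of Theorem 2(i) applies. ∎

### 3.3 Two Hidden States

Under the uniform norm, the exponent $\Lambda$ already appears in the problem of tracking a binary Markov chain. Let $\mathbb X=\mathbb U=\{\pm1\}$ and
$$P(X_{t+1}=X_t)=\frac{1+\rho}2,\qquad c(x,u)=-xu,\qquad g(x,y)=1+xf(y).\tag{12}$$
Only $f$ is unknown. It has integral zero, is bounded by $1/2$ and is $L/2$-Lipschitz.

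Assumptions 1(i), 1(ii) and 2 are immediate. Each $G_{(u,y)}$ is a positive matrix with Birkhoff contraction coefficient $\rho$, and this coefficient is submultiplicative [22, Chapter 3]. Hence the log-odds of two filters differ after $k$ steps by some $\Delta$ with $\tanh(\Delta/4)\le\rho^k$. Their distance is at most $2\tanh(\Delta/4)$, which gives Assumption 1(iii).

**Theorem 3.** If a basis of size $d$ satisfies $\inf_\theta\|Q^*-\theta^\intercal\Phi\|_\infty\le\epsilon$ for all models (12), then $\log d\ge(1-o(1))\Lambda$.

*Proof.* Put $\eta'=N^{-5}\rho^{N-1}$, and let $N$ be the largest multiple of 4 with $\eta'N^{-2}\ge\epsilon$. Again $\log|\Omega|\ge(1-o(1))\Lambda$.

Take disjoint cubes $D_1,\dots,D_N\subset\mathbb Y$ of side $N^{-4}$. Rescale grid $j$ and its Walsh functions to $D_j$. Given $\omega\in\Omega$ and $s\in\{\pm1\}^N$, let $f$ vanish outside $D=\bigcup_jD_j$. On each subcube of $D_j$, let $f$ be the tent function that vanishes on the boundary and equals $\eta'\rho^{1-j}s_j\omega_j$ at the center. Then $f$ has integral zero and is $8/N$-Lipschitz, so it is admissible for large $N$.

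A *test history* has $y_{1-j}$ at the center of a subcube of $D_j$ for each $j\le N$. Its earlier observations equal a fixed point outside $D$, and its actions are fixed.

**Lemma 4.** There are numbers $a\ge\beta\rho/2$ and $c_f$ such that, uniformly over test histories,
$$-\tfrac12\big(Q^*(h,1)+Q^*(h,-1)\big)=c_f+a\eta'\Big(\Big|\sum_js_j\omega_j(y_{1-j})\Big|+O(N^{-2})\Big).$$

*Proof.* See Appendix B. ∎

Let $V$ be spanned by the constants and the components of $\Phi(\cdot,1)+\Phi(\cdot,-1)$, restricted to the test histories. By Lemma 4, each function $|\sum_js_j\omega_j|$ is within $KN^{-2}$ of $V$. Substituting $s_j\omega_j$ for $s_j$ gives
$$2^{-N}\sum_s\Big(\prod_js_j\Big)\Big|\sum_js_j\omega_j\Big|=c_N\chi_\omega,\qquad c_N=2^{-N}\sum_s\Big(\prod_js_j\Big)\Big|\sum_js_j\Big|.$$

To evaluate $c_N$, note that $r=s_3+\dots+s_N$ is even. Averaging over $s_1,s_2$ gives $\frac14(|r+2|-2|r|+|r-2|)=\mathbf 1_{\{r=0\}}$. The product $s_3\cdots s_N$ is constant on $\{r=0\}$. So $|c_N|=P(r=0)\ge1/N$.

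Every $\chi_\omega$ is therefore within $K/N\le1/2$ of $V$. The $\chi_\omega$ are orthonormal under the uniform law on test histories, so (9) applies to that law. It gives $d+1\ge\frac34|\Omega|$. ∎

### 3.4 Known Dynamics with an Affine Channel

The channels above oscillate rapidly. Superpolynomial growth persists for a smooth channel, even when only the cost is unknown.

**Proposition 2.** Let $\mathbb U=\{\pm1\}$. There is a single pair $(\mathcal T,g)$, satisfying Assumptions 1 and 2 and with $g$ affine in $y$, with the following property. If a basis of size $d$ satisfies $\inf_\theta\|Q^*-\theta^\intercal\Phi\|_2\le\epsilon$ for every cost $|c|\le1$, then $\log d\ge(\frac14-o(1))\Lambda$.

*Proof.* Use the delay line with uniform labels $i\in\{1,\dots,n\}$ and $f_i(y)=a(y^i-\frac12)$, where $a=\min(L,1)/2$. Let $N\ge2$ and $s\in[-1,1]$. For $1\le k\le N$, take vectors $r_k\in\{1,\dots,\lceil\rho^{k-N}\rceil\}^n$, and set $r_k=0$ for all other ages. Define
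$$c((i,k,\sigma),u)=\tfrac u2\big(\tfrac12\sigma\rho^{N-k}r_k^i+s\big).$$
By (5), $\hat c(H_t,u)=\frac u2(\varphi(H_{t-1})+s)$, where
$$\varphi(h)=\frac{2\pi}R\sum_{k=1}^N\big\langle r_k,\,y_{1-k}-\tfrac12\mathbf 1\big\rangle,\qquad R=\frac{4\pi n\rho^{-N}}{(1-\rho)a},\qquad|\varphi|\le1.$$
The average of $Q^*$ over $u$ equals $-\frac12\sum_{t\ge1}\beta^tE[\,|\varphi(H_{t-1})+s|\mid H_0=h]$. The terms with $t\ge2$ do not depend on $y_{1-N}$.

Let $\Pi_0$ be the orthogonal projection onto the functions that have integral zero in each of $y_0,\dots,y_{1-N}$. It annihilates the terms with $t\ge2$, and also all affine functions. Hence there is a space $V$ of dimension at most $d$ such that every $\Pi_0|\varphi+s|$ is within $2\epsilon/\beta$ of $V$.

Differentiating twice in $\varphi$ shows that
$$\int_{-1}^1|\varphi+s|\cos(Rs)\,ds=-2R^{-2}\cos(R\varphi)+\text{an affine function of }\varphi.$$
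Since $\Pi_0\cos(R\varphi)=\cos(R\varphi)$, the function $\sqrt2\cos(R\varphi)$ is within $2\sqrt2R^2\epsilon/\beta$ of $V$. As $(r_k)$ varies, these functions are orthonormal.

Take the largest $N$ for which this distance is at most $1/2$. Then $N\sim\log(1/\epsilon)/(2\log(1/\rho))$, and Bessel's inequality gives $d\ge\frac34\rho^{-nN(N-1)/2}$. ∎

## 4 Learning Approximately Optimal Controls

### 4.1 Convergence and Near Optimality under Graded Discretization

Let $q_N(h)$ record the last $N$ actions and, for each $j\le N$, the cube of grid $j$ that contains $y_{1-j}$. The number of cells is at most
$$|\mathbb U|^N4^{nN}\rho^{-nN(N-1)/2}.\tag{13}$$

**Lemma 5.** If $q_N(h)=q_N(h')$, then for every $u$,
$$|Q^*(h,u)-Q^*(h',u)|\le\varepsilon_N:=\frac{B(1+NL)\rho^{N-1}}{1-\beta}.$$

*Proof.* Suppose first that $h$ and $h'$ differ only in $y_{1-j}$, by at most $\tau$. Let $\mu,\mu'$ be their filters at time $1-j$, and let $w$ be their common last $j-1$ pairs. Then $\mu_h=\int F_w\delta_x\,\tilde\mu(dx)$, where $\tilde\mu$ is the probability measure proportional to $\ell_w\mu$. The same formula holds for $h'$.

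By Assumption 1(ii), $\tilde\mu'\ge e^{-2L\tau}\tilde\mu$. The two mixtures thus share all but a fraction $2L\tau$ of their mass. By Assumption 1(iii), $\|\mu_h-\mu_{h'}\|\le2L\tau B\rho^{j-1}$.

Within a cell of $q_N$, we can take $\tau=1/M_j\le\rho^{N-j}/2$. Changing the $N$ observations one at a time, and then the remote past, gives
$$\|\mu_h-\mu_{h'}\|\le NLB\rho^{N-1}+B\rho^N.$$
Finally, $Q^*(h,u)$ is an infimum of integrals against $\mu_h$ of functions bounded by $1/(1-\beta)$. It is therefore $1/(1-\beta)$-Lipschitz in $\mu_h$. ∎

**Theorem 4.** Let Assumption 2 hold, and generate the actions by an exploring policy. Run tabular Q-learning on $q_N(H_t)$, with learning rate $1/(1+\text{number of visits})$ for each state-action pair. The iterates converge almost surely to some $\hat Q$. This limit and its greedy policy $\hat\gamma$ satisfy
$$\sup_{h,u}|\hat Q(q_N(h),u)-Q^*(h,u)|\le\frac{\varepsilon_N}{1-\beta},\qquad\|J(\cdot,\hat\gamma)-J^*\|_\infty\le\frac{2\varepsilon_N}{(1-\beta)^2}.$$
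In particular, both errors can be made at most $\epsilon$ with $e^{(1+o(1))\Lambda}$ basis functions.

*Proof.* The process is ergodic by [1, Lemma 6]. Every pair of a cell and an action has positive stationary probability, since $g$ and the policy are bounded below. Under these conditions, [1, Theorem 2], which is due to [4], gives convergence to the solution of the stationary equation
$$\hat Q(s,u)=E\big[C_0+\beta\min_{u'}\hat Q(q_N(H_1),u')\mid q_N(H_0)=s,\,U_0=u\big].$$

We now use the aggregation argument of [23]. Let $e$ be the supremum in the statement. Replacing $\hat Q(q_N(H_1),\cdot)$ by $Q^*(H_1,\cdot)$ changes the right side by at most $\beta e$. By the Bellman equation, the result is an average of $Q^*(\cdot,u)$ over the cell $s$. Lemma 5 then gives $e\le\beta e+\varepsilon_N$.

The greedy action satisfies $Q^*(h,\hat\gamma(h))\le J^*(h)+2e$. Summing over time bounds the loss by $2e/(1-\beta)$. For the last claim, take $N=\log(1/\epsilon)/\log(1/\rho)+O(\log\log(1/\epsilon))$ in (13). ∎

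### 4.2 Learning from Polynomially Many Samples

The lower bound in Corollary 2 is caused by the linear architecture. Polynomially many samples carry enough information to estimate $Q^*$.

**Proposition 3.** There is $p<\infty$, depending only on the fixed constants, with the following property. Let Assumption 2 hold and let $\epsilon\in(0,1/2)$. From $\lambda^{-1}\epsilon^{-p}$ steps of a stationary trajectory with independent uniform actions, one can construct $\hat Q$ such that $P(\|\hat Q-Q^*\|_\infty\le\epsilon)\ge0.9$.

*Proof.* Choose $N,T$ as in Theorem 1. In the definition of $\Psi_t=P/Z$, let $\mu$ be the stationary law of the hidden state, and put $k=N+t$. A *box* $\mathcal A$ fixes all the actions and places each $y_i$ in a dyadic cube of side $2^{-l_0-l_i}$, where $\sum_il_i\le R$. There are at most $K^{k+R}$ boxes, and each has $m(\mathcal A)\ge K^{-(k+R)}$.

By multilinearity, substituting $g_{l_i}$ for the $i$-th likelihood in $P$ gives the average of $P$ over a box. This average equals $E[C_s\mathbf 1_{\mathcal A}(H_s,U_s)]/m(\mathcal A)$. At every point, $\sum_{r\le R}P_r$ is thus a signed sum of at most $2^{2k+R}$ such ratios. By Cauchy's estimate, it is within $2(e^L+1)^k(2/3)^R$ of $P$. The same holds for $Z$, with $C_s$ replaced by $1$.

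Estimate each expectation by a time average over $n_0$ steps. By Assumption 2, two terms at lag $j$ have covariance at most $2(1-\lambda)^{(j-k-1)_+}$ in absolute value. The variance of each average is therefore at most $K(k+1/\lambda)/n_0$.

We have $Z\ge e^{-NL}$ and $|P|\le e^{kL}$, where $k\le K\log(1/\epsilon)$. Take $R$ to be a large multiple of $\log(1/\epsilon)$, and then take $n_0=\lambda^{-1}\epsilon^{-K}$ with $K$ large. By Chebyshev's inequality and a union bound, with probability at least $0.9$ the estimated ratios satisfy $\|\hat\Psi_t-\Psi_t\|_\infty\le(1-\beta)\epsilon/2$ for all $t<T$. Define
$$\hat Q(h,u)=\inf_\gamma\sum_{t<T}\beta^t\bar E^\gamma[\hat\Psi_t\mid H_0=h,\,U_0=u],$$
where the infimum is over time-varying policies. The argument for (4) applies to each such policy, so $\|\hat Q-Q^*\|_\infty\le\epsilon$. ∎

**Remark 2.** The exponent $\Lambda$ is sharp for the approximation of $Q^*$ and for policies based on quantizers. We do not know the sharp constants in Theorem 2(v) and Proposition 2, where the upper bound is $\Lambda$. We also have no analogue of Theorem 2(v) for the loss averaged over histories. The exponents $p$ have not been optimized, and we make no claim about computation time.

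## Appendix A. Proof of Lemma 1

Let $w$ have length $k$, and let $w^i$ denote its first $i$ pairs. Then
$$\ell_w(x)=\prod_{i=0}^{k-1}\big(G_{(u_i,y_{i+1})}F_{w^i}\delta_x\big)(\mathbb X).$$
The $i$-th factor lies in $[e^{-L},e^L]$ and changes by at most $e^LB\rho^i$ when $x$ changes. Hence
$$\ell_w(x)/\ell_w(x')\le K_1:=\exp\big(e^{2L}B/(1-\rho)\big).$$

Put $r=1/(2K_1)$. Let $\mu$ be a probability measure, and let $e$ be a complex measure with $\|e\|\le r$. Then
$$|G_w(\mu+e)(\mathbb X)|\ge\tfrac12\int\ell_w\,d\mu\ge\tfrac12e^{-kL}\tag{14}$$
and
$$F_w(\mu+e)-F_w\mu=\frac{\int\ell_w(x)\,(F_w\delta_x-F_w\mu)\,e(dx)}{\int\ell_w\,d(\mu+e)}.$$
The norm of the right side is at most $2K_1B\rho^k\|e\|$. Choose $k_0$ with $2K_1B\rho^{k_0}\le1/2$.

For a word of length $k_0$, the operator norm of $\tilde G_w-G_w$ is at most $(e^L+\delta)^{k_0}-e^{k_0L}$. Also $\|\mu+e\|\le2$. By (14), we can choose $\delta$, depending only on $L,B,\rho$, so that $\tilde G_w(\mu+e)$ has nonzero mass and its normalization is within $r/2$ of $F_w(\mu+e)$. This normalization is then within $r$ of $F_w\mu$.

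Apply this step to successive blocks of length $k_0$. Every normalizing factor is nonzero, and after each block the normalized measure is within $r\le1$ of a probability measure. ∎

## Appendix B. Proof of Lemma 4

Let $z_t$ be the mean of the filter. Bayes' rule gives
$$z_t=\frac{\rho z_{t-1}+f(y_t)}{1+\rho z_{t-1}f(y_t)}.$$
The dynamics are uncontrolled, so $Q^*(h,u)=-uz_0-W(z_0)$, where $W(z)=\sum_{t\ge1}\beta^tE[\,|z_t|\mid z_0=z]$.

We first expand $W$. Let $r^x(y_1,\dots,y_t)=E[X_t\prod_{i\le t}g(X_i,y_i)\mid X_0=x]$. Then
$$E[\,|z_t|\mid z_0=z]=\int\Big|\frac{1+z}2r^{+}+\frac{1-z}2r^{-}\Big|\,dy_1\cdots dy_t.$$
If no $y_i$ lies in $D$, the integrand is $\rho^t|z|$. Since $\int_Dg(x,y)\,dy=|D|$, each $|r^x|$ has integral at most $t|D|$ over the remaining set. The integral over that set is therefore $t|D|$-Lipschitz in $z$. As $|D|\le N^{-3}$,
$$W(z)=a|z|+W_1(z),\qquad a=\sum_{t\ge1}\big(\beta\rho(1-|D|)\big)^t\ge\frac{\beta\rho}2,\tag{15}$$
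where $W_1$ is $KN^{-3}$-Lipschitz.

We next compute $z_0$ on a test history. There $z_{-N}=0$. Put $e_j=s_j\omega_j(y_{1-j})$ and $\hat z_j=\rho^{j-1}z_{1-j}/\eta'$. Then $\hat z_{N+1}=0$ and
$$\hat z_j=\frac{\hat z_{j+1}+e_j}{1+(\eta'\rho^{1-j})^2\,\hat z_{j+1}e_j},\qquad\eta'\rho^{1-j}\le N^{-5}.$$
For large $N$, downward induction on $j$ gives $|\hat z_j|\le2N$ and $|\hat z_j-\hat z_{j+1}-e_j|\le KN^{-8}$. Thus $z_0=\eta'(\sum_je_j+O(N^{-7}))$. Substituting into (15) proves the lemma with $c_f=W_1(0)$. ∎

## References

[1] A. D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.

[2] A. D. Kara, E. Bayraktar and S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.

[3] A. D. Kara and S. Yüksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. *Math. Oper. Res.* 48, 2023.

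[4] A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. *Trans. Mach. Learn. Res.*, 2024.

[5] Y. E. Demirci, S. Pradhan and S. Yüksel. Near optimal finite model POMDP approximation of controlled diffusion with partial information. arXiv:2610.28377, 2026.

[6] N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.

[7] P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

[8] Q. Cai, Z. Yang and Z. Wang. Reinforcement learning from partial observation: linear function approximation with provable sample efficiency. *ICML*, 2022.

[9] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5, 1989.

[10] S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

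[11] E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

[12] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[13] Y. Pan, C. Hutter and H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250.

[14] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[15] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[17] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1963.

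[18] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory* 52, 2006.

[19] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36, 2016.

[20] F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14, 2004.

[21] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

[22] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, second edition, 1981.

[23] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 1996.
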